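# Error Bounds for Optimization on the Pareto Set of Quadratic Objectives: Three Regimes of the Hölder Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for preference-guided multi-objective learning replace the Pareto constraint by a merit function. Their parameters depend on the exponent $\eta$ of a Hölderian error bound. We determine the worst-case order of this exponent for $M$ possibly nonconvex quadratic objectives on a polytope in $\mathbb R^q$, where $3\le M\le q/4$. Without proximal regularization it is $(q/M)^{\Theta(M^2)}$. If the regularization weight is positive but at most the modulus of nonconvexity, it rises to $(q/M)^{\Theta(qM)}$. Above that modulus it falls to $(q/M)^{\Theta(M)}$.

The same exponents apply after log-sum-exp smoothing, provided that the error-bound constant is required to be independent of the smoothing parameter. Under a mild condition, the smoothed penalty approximates optimal values within $\epsilon$ for all 1-Lipschitz preferences only if that parameter is $O(\epsilon^\eta)$. We also show that systems of $m$ quadratic inequalities on a polytope, with $3\le m\le q/4$, have worst-case exponent $(q/m)^{\Theta(m)}$. Earlier general estimates are exponential in $q$.

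## 1 Introduction

A model trained on several losses usually has many optimal trade-offs, and a user has to select one. Given objectives $F=(f_1,\dots,f_M)$ on $\mathcal X\subset\mathbb R^q$ and a preference $f_0$, the selection problem is

$$\min f_0(x)\quad\text{s.t.}\quad x\in WP(F),\tag{1}$$

where $WP(F)$ is the weak Pareto set. This is called optimization on the Pareto set.

Chen et al. [1] approach (1) by penalizing a smoothed and regularized merit function. Their Lemma 3.7 derives from subanalyticity a Hölderian error bound with some exponent $\eta>0$. Their Theorem 3.9 and Table 1 then choose the penalty parameters in terms of $\eta$. The argument gives no value for $\eta$, so it leaves open how large the penalty and how accurate the smoothing must be.

Quadratic objectives are the natural test case. One quadratic on a polytope has exponent at most $2$ in every dimension, even if it is nonconvex [3]. One quartic can already have an exponent that is exponential in $q$ [5]. We determine what happens for several quadratics.

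We make three contributions, all for quadratic objectives on polytopes. First, we bound $\eta$ explicitly. For fixed $M$ the bound is polynomial in $q$, unless the regularization is positive and too weak to make the inner problem strongly convex. Second, for $3\le M\le q/4$ we construct instances that match the bounds up to absolute factors in $\ln\eta$. In particular, the exception is real. Third, we show how $\eta$ determines the necessary penalty and smoothing parameters.

The proofs overcome three difficulties.

- **T1.** General effective Łojasiewicz inequalities lose a constant factor per variable. We prove a gradient inequality that is exponential only in the number of quadratics.
- **T2.** The merit function is a nonconvex max-min. We bound the number of inner maximizers that a subgradient can require. This number separates the three regimes.
- **T3.** The classical examples use one quadratic constraint for each squaring. We use two constraints for an arbitrarily high power, and reuse the same constraints at many inner maximizers.

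## 2 Problem setup and preliminaries

We write $[M]=\{1,\dots,M\}$ and $\Delta^M$ for the probability simplex. A *quadratic* is a polynomial of degree at most two.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^q$ is a nonempty polytope, and $f_1,\dots,f_M$ are quadratics.

The *modulus of nonconvexity* $\kappa_F$ is the least $\kappa\ge0$ for which every $f_m+\frac\kappa2\|\cdot\|^2$ is convex.

**Definition 2.1.** A point $x\in\mathcal X$ is *weakly Pareto optimal* if no $y\in\mathcal X$ has $f_m(y)<f_m(x)$ for all $m$. It is *Pareto stationary* if some $\lambda\in\Delta^M$ satisfies $\langle\nabla F(x)\lambda,y-x\rangle\ge0$ for all $y\in\mathcal X$, where $\nabla F(x)\lambda=\sum_m\lambda_m\nabla f_m(x)$.

For $l\ge0$, the merit function of Tanabe, Fukuda and Yamashita [2] is

$$u_l(x)=\max_{y\in\mathcal X}\min_{m\in[M]}\phi_m(x,y),\qquad \phi_m(x,y)=f_m(x)-f_m(y)-\tfrac l2\|x-y\|^2 .$$

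It is nonnegative on $\mathcal X$. Its zero set $\mathcal S_l\subseteq\mathcal X$ contains $\mathcal S_0=WP(F)\neq\emptyset$.

Every point of $\mathcal S_l$ is Pareto stationary. Indeed, at a nonstationary point the minimax theorem gives a feasible direction of strict first-order descent for all objectives. In the other direction, every $\lambda\in\Delta^M$ satisfies

$$u_l(x)\le\max_{y\in\mathcal X}\Big\{\langle\nabla F(x)\lambda,x-y\rangle-\tfrac{l-\kappa_F}{2}\|x-y\|^2\Big\}.\tag{2}$$

Hence $\mathcal S_l$ is exactly the Pareto stationary set when $l>\kappa_F$.

For $\tau>0$, the smoothed merit function $v_{l,\tau}$ of [1] enters the penalty through

$$p_{l,\tau}(x):=v_{l,\tau}(x)+\tau\ln M=\max_{y\in\mathcal X}\Big\{-\tau\ln\Big(\frac1M\sum_{m=1}^Me^{(f_m(y)-f_m(x))/\tau}\Big)-\frac l2\|x-y\|^2\Big\}.$$

The usual log-sum-exp inequalities give

$$u_l\le p_{l,\tau}\le u_l+\tau\ln M.\tag{3}$$

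**Definition 2.2.** The *exponent* $\eta_l(F,\mathcal X)$ is the least $\eta\ge1$ such that, for some $\varrho>0$,

$$\operatorname{dist}(x,\mathcal S_l)^\eta\le\varrho\,u_l(x)\qquad\text{for all }x\in\mathcal X.\tag{4}$$

The least value exists. If $\mathcal S_l\ne\mathcal X$, the minimum below is a positive semialgebraic function of small $\delta>0$. Its leading Puiseux term gives

$$\min\{u_l(x):x\in\mathcal X,\ \operatorname{dist}(x,\mathcal S_l)\ge\delta\}=\Theta\big(\delta^{\eta_l(F,\mathcal X)}\big).\tag{5}$$

## 3 Error bounds for the merit functions

### 3.1 The exponent and its three regimes

**Theorem 3.1 (Upper bounds).** *Under Assumption 1,*

$$\eta_l(F,\mathcal X)\le\big(11(1+q/M)\big)^{2MJ},\qquad J=\begin{cases}M,&l=0,\\ q+1,&0<l\le\kappa_F,\\ 1,&l>\kappa_F.\end{cases}$$

The proof is in Appendix A. The bound does not depend on the coefficients of $F$ or on the number of facets of $\mathcal X$.

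**Theorem 3.2 (Lower bounds).** *Let $M\ge2$ and $q\ge4M$, and put $R=\lfloor q/M\rfloor-1$. Each of the following holds for some instance satisfying Assumption 1.*

1. *$\eta_0\ge2q-4$.*
2. *If $M\ge4$, then $\eta_0\ge2R^{\lfloor(M-1)^2/8\rfloor}$.*
3. *If $M\ge3$ and $l>0$ is prescribed, then $l<\kappa_F$ and $\eta_l\ge2R^{\lfloor(M-1)/2\rfloor\lfloor q/4\rfloor}$.*
4. *For every $l>\kappa_F$, $\eta_l\ge2R^{M-1}$.*

The proof is in Appendix B. Here $R\ge3$, so $11(1+q/M)\le22R\le R^4$. The two theorems therefore give Table 1, with absolute implied constants.

**Table 1.** Worst-case exponents under Assumption 1 for $3\le M\le q/4$. The first and last rows also hold for $M=2$.

| Regularization | Zero set $\mathcal S_l$ | Worst-case exponent |
|---|---|---|
| $l=0$ | weak Pareto set | $(q/M)^{\Theta(M^2)}$ |
| $0<l\le\kappa_F$ | between the other two | $(q/M)^{\Theta(qM)}$ |
| $l>\kappa_F$ | Pareto stationary set | $(q/M)^{\Theta(M)}$ |

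Part 1 shows that a second objective already destroys the dimension-free bound of [3]. Part 3 shows that weak regularization can be much worse than none. With three objectives, the worst case changes from polynomial to exponential in $q$. The ratio $l/\kappa_F$ in that construction can be arbitrarily small.

### 3.2 Relation to the penalty reformulation

By (3), inequality (4) is equivalent to

$$\operatorname{dist}(x,\mathcal S_l)^\eta\le\varrho\,p_{l,\tau}(x)\qquad\text{for all }x\in\mathcal X\text{ and all }\tau>0.$$

Thus Table 1 also describes the smoothed merit function when $\varrho$ must be independent of $\tau$.

Lemma 3.7 of [1] measures distance to the minimizers of $p_{l,\tau}$. By Jensen's inequality, $p_{l,\tau}$ vanishes at every minimizer of $\bar f=\frac1M\sum_mf_m$. All its minimizers therefore lie in $\mathcal S_l$, and our lower bounds apply to any version of that lemma that is uniform in $\tau$. We make no claim about the best exponent for one fixed $\tau$. The next theorem shows that the uniform exponent is the one that governs accuracy.

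**Definition 3.3.** Fix $\theta>0$. A pair $(\gamma,\tau)\in(0,\infty)\times(0,1]$ is *$\epsilon$-accurate* if every 1-Lipschitz $f_0$ satisfies

$$\Big|\min_{\mathcal X}\big(f_0+\gamma\,p_{l,\tau}^\theta\big)-\min_{\mathcal S_l}f_0\Big|\le\epsilon .$$

By mollification, it makes no difference whether $f_0$ is required to be smooth.

**Theorem 3.4 (Penalty and smoothing parameters).** *Suppose that Assumption 1 holds, that $\mathcal S_l\ne\mathcal X$, and that some point of $\mathcal S_l$ is not stationary for $\min_{\mathcal X}\bar f$. Let $\eta=\eta_l(F,\mathcal X)$. There are $c,C>0$, depending on the instance, $l$ and $\theta$, such that for small $\epsilon$ every $\epsilon$-accurate pair satisfies*

$$\gamma\ge c\,\epsilon^{1-\theta\eta},\qquad \tau\le C\epsilon^{\eta}.$$

*If $\theta\eta\ge1$, some $\epsilon$-accurate pair attains both orders.*

The proof is in Appendix C. The choice $\theta=1/\eta$ keeps $\gamma$ bounded, but no choice of $\theta$ improves the order of $\tau$.

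The condition on $\bar f$ can be enforced on any instance without changing its exponent. Append a variable $x_{q+1}\in[0,1]$ and the objective $f_1+x_{q+1}$. The new merit function is at most $u_l(x)$ because the old objectives remain, and equality follows by taking $y_{q+1}=x_{q+1}$. No point with $x_{q+1}=1$ is stationary for the new average.

### 3.3 Comparison with existing bounds

The general estimates in [6–9] are at least exponential in $q$, even for a fixed number of quadratics. The comparison is most direct for ordinary inequality systems, where our lemmas give the following result.

**Corollary 3.5 (Quadratic systems).** *Let $g_1,\dots,g_m$ be quadratics on a polytope $\mathcal X\subset\mathbb R^q$, and suppose that $S=\{x\in\mathcal X:g_i(x)\le0\ \forall i\}$ is nonempty. Then for some $\varrho>0$,*

$$\operatorname{dist}(x,S)^\eta\le\varrho\max\{0,g_1(x),\dots,g_m(x)\}\ \text{ on }\mathcal X,\qquad \eta=16^m\binom{q+2m}{2m}.$$

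*For $3\le m\le q/4$, some such system requires $\eta\ge2(\lfloor q/m\rfloor-1)^{\lfloor(m-1)/2\rfloor}$.*

For the same number of quadratic inequalities in $\mathbb R^q$, the local bound of [7] has exponent $3\cdot6^{q+m-1}$. Corollary 3.5 is polynomial in $q$ for fixed $m$, and shows that the degree must grow linearly with $m$. Its proof is in Appendix D.

## 4 Constructions and analysis

This section states the three tools used in the proofs.

**A gradient inequality for few quadratics.** Put $D(a,b)=16^b\binom{a+2b}{2b}$.

**Lemma 4.1.** *Let $g_1,\dots,g_b$ be quadratics on $\mathbb R^a$, and let $\mathcal K\subset\mathbb R^a$ be a polytope. There are $c>0$ and $\epsilon_0\in(0,1]$ with the following property. If $z\in\mathcal K$ and $g_1(z)=\dots=g_b(z)=\epsilon\in(0,\epsilon_0)$, then*

$$\Big\|\sum_i\mu_i\nabla g_i(z)\Big\|\ge c\,\epsilon^{1-1/D(a,b)}\qquad\text{for all }\mu\in\Delta^b .$$

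We will apply this with $b\le MJ$, using one quadratic for each pair of an objective and an inner maximizer.

**High powers from few constraints.** Fix $n,h\ge1$ and put $N=(n+1)^h$. Let $\mathcal B$ be the box of points $(z,\alpha,\beta)$ with

$$z=(z_0,\dots,z_{hn})\in[0,\tfrac14]^{hn+1},\qquad\alpha,\beta\in[-n,n]^h.$$

For $i\in[h]$, let $I_i=\{(i-1)n+1,\dots,in\}$ and $\pi_i=z_{(i-1)n}$. Define the quadratics

$$c_{2i-1}=\sum_{k\in I_i}z_{k-1}^2-\alpha_i,\qquad c_{2i}=\beta_i+\pi_i\alpha_i-2\sum_{k\in I_i}z_kz_{k-1},\qquad Q=\sum_{k=1}^{hn}z_k^2-\sum_{i=1}^h\pi_i\beta_i .$$

They all vanish at the origin. Expanding both sides verifies that

$$Q+\sum_{i=1}^h\big(\pi_i^2c_{2i-1}+\pi_ic_{2i}\big)=\sum_{i=1}^h\sum_{k\in I_i}(z_k-\pi_iz_{k-1})^2.\tag{6}$$

All multiplications in a block share the factor $\pi_i$. This is why two constraints suffice for a block of any length.

**Lemma 4.2.** *Let $t\in[0,\frac14]$.*

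1. *At every point of $\mathcal B$ where all $c_i\le0$, we have $Q\ge0$ and $|z_{hn}-t^N|\le2\sqrt{Q+(z_0-t)^2}$.*
2. *For every $\sigma\in[0,\frac12]$, some point of $\mathcal B$ has $z_0=t$, $z_{hn}=t^N$, all $c_i=-\sigma$, and $Q\le h\sigma$.*

**Reusing the constraints.** The last tool lets the inner maximizer choose among several polytopes.

**Lemma 4.3.** *Let $Z_0,\dots,Z_T\subset\mathbb R^a$ be nonempty polytopes with $T\ge1$. Let $G_1,\dots,G_M$ be quadratics, and let $l\ge0$. There is an instance in $\mathbb R^{a+T}$ that satisfies Assumption 1, has $Z_0\times\{0\}\subset\mathcal X$, and obeys*

$$u_l(w,0)=\max_{w'\in Z_0\cup\dots\cup Z_T}\min_m\Big\{G_m(w)-G_m(w')-\tfrac l2\|w-w'\|^2\Big\}\qquad(w\in Z_0).\tag{7}$$

*Every point of $\mathcal S_l$ either lies in $Z_0\times\{0\}$ or has distance at least $1$ from it. The modulus $\kappa_F$ can be made arbitrarily large.*

We call the inner minimum in (7) the *margin* of $w'$ over $w$. In the main construction, the polytope $Z_j$ compares $t_j^N$ with $t_{j+1}$. Composing $T$ comparisons gives the exponent $2N^T$.

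The inner maximizer must be prevented from changing $t\in\mathbb R^T$ freely. When $l=0$ we spend $T+1$ objectives on this, so $T<M$. When $l>0$ the proximal term does it, and $T$ can be proportional to $q$.

## 5 Related works

**Merit functions.** The functions $u_l$ are due to Tanabe et al. [2], who prove error bounds for them under strong convexity. The smoothing, the penalty formulation and the qualitative nonconvex error bound come from Chen et al. [1].

**Error bounds for polynomial systems.** Dimension-free exponents are known for one quadratic on a polytope [3] and for convex quadratic inequalities [4]. Explicit general exponents appear in [5–9]. The closest of these works is that of Li, Mordukhovich, Nghia and Pham [8] on supremum functions. We follow them in representing a subgradient by several inner maximizers through Carathéodory's theorem. Minimizing the gradient norm on a level set is the approach of D'Acunto and Kurdyka [6]. Chains of squared residuals are the classical source of large exponents; see Kollár [5].

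**Few quadratics.** Barvinok [10] and Grigoriev and Pasechnik [11] showed that feasibility and sampling problems with a fixed number of quadratics have polynomial complexity. Their work exploits the fact that the critical point equations are linear once the multipliers are fixed. Lemma 4.1 brings this observation to error bounds, and its binomial count parallels the algebraic degree formula of Nie and Ranestad [12]. The concave penalty in Lemma 4.3 is a standard device from integer programming [13].

## 6 Conclusions

For quadratic objectives on polytopes with $3\le M\le q/4$, we determined the logarithm of the worst-case exponent up to absolute factors in all three regularization regimes. This makes the error bound underlying [1] explicit, in a form that is uniform in the smoothing parameter. It also limits how far the penalty and smoothing parameters can be improved. The leading constants in our bounds do not match, and we have not bounded $\varrho$.

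# Appendix

Appendices A and B prove the upper and lower bounds. Appendix C treats the penalty parameters, and Appendix D treats quadratic systems. We use three groups of standard facts.

- **Semialgebraic curves [14].** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\epsilon>0$ is given near $0$ by a convergent Puiseux series, which can be differentiated termwise. The field $\mathbb K$ of complex Puiseux series is algebraically closed.
- **Bézout's inequality [15].** Over an algebraically closed field, define the degree of an affine variety as the sum of the degrees of its irreducible components. Then $\deg(V\cap W)\le\deg V\cdot\deg W$.
- **Clarke calculus [16, Chapter 2].** For locally Lipschitz $u$, the subdifferential $\partial u(x)$ is the convex hull of the limits of gradients at nearby points of differentiability. The sum and chain rules hold. A minimizer over a closed convex set $\mathcal X$ satisfies $0\in\partial u(x)+N_{\mathcal X}(x)$.

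## A Proof of the upper bounds

### A.1 Proof of Lemma 4.1

For $\epsilon>0$, let

$$\psi(\epsilon)=\min_{z\in\mathcal K,\ \mu\in\Delta^b}\Big\{\Big\|\sum_i\mu_i\nabla g_i(z)\Big\|^2+\epsilon^{-2}\sum_i(g_i(z)-\epsilon)^2\Big\}.$$

Choose minimizers $(z(\epsilon),\mu(\epsilon))$ semialgebraically. For small $\epsilon$, they are Puiseux series and stay in the relative interior of one face of $\mathcal K\times\Delta^b$. Since $z(\epsilon)$ is bounded, its series has no negative exponents. Hence $\epsilon z'(\epsilon)\to0$.

*Step 1: the order of $\psi$ is less than two.* Suppose that $\psi=O(\epsilon^2)$. Then

$$v:=\sum_i\mu_i(\epsilon)\nabla g_i(z(\epsilon))=O(\epsilon),\qquad g_i(z(\epsilon))=\epsilon+O(\epsilon^2).$$

Differentiate the second relation and average with the weights $\mu_i(\epsilon)$. This gives $\langle v,z'\rangle=1+O(\epsilon)$, which contradicts $v=O(\epsilon)$ and $\epsilon z'\to0$. Therefore $\psi$ has a leading term $c_0\epsilon^r$ with $c_0>0$ and rational $r<2$.

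*Step 2: $\psi$ is one of few critical values.* Introduce $\nu\in\mathbb R^b$ and put

$$\mathcal L(z,\mu,\nu)=\Big\|\sum_i\mu_i\nabla g_i(z)\Big\|^2+\sum_i\big(2\nu_i(g_i(z)-\epsilon)-\epsilon^2\nu_i^2\big).$$

Restrict $(z,\mu)$ to the affine hull of the face above, which is a product of two affine spaces. Use real affine coordinates $\xi$ for $z$ and $\omega$ for $(\mu,\nu)$. They have $a'\le a$ and $k\le2b-1$ entries, respectively. The polynomial $\mathcal L$ has coefficients in $\mathbb R[\epsilon]$ and degree at most two in each of $\xi$ and $\omega$.

Set $\nu_i=\epsilon^{-2}(g_i(z(\epsilon))-\epsilon)$. Together with the minimizers, this is a critical point of $\mathcal L$ with value $\psi$, for all small $\epsilon$. It is therefore a critical point over $\mathbb K$.

Embed $\mathbb K^{a'+k}$ by all monomials of degree at most one in $\xi$ and at most two in $\omega$. The image is an affine chart of a Segre–Veronese variety and has degree $2^k\binom{a'+k}{k}$. In the new coordinates, the equations $\partial_\xi\mathcal L=0$ are linear. The $k$ equations $\partial_\omega\mathcal L=0$ have degree at most two. By Bézout's inequality, the critical locus has at most

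$$4^k\binom{a'+k}{k}\le\tfrac14D(a,b)$$

irreducible components. In characteristic zero, a polynomial is constant on each irreducible component of its critical locus. Thus $\mathcal L$ has at most $D(a,b)/4$ critical values in $\mathbb K$.

*Step 3: the denominator of $r$.* The map $\sum_sa_s\epsilon^s\mapsto\sum_sa_se^{2\pi\mathrm is}\epsilon^s$ is an automorphism of $\mathbb K$. It fixes the coefficients of $\mathcal L$, so it permutes the critical values.

Let $d$ be the denominator of $r$ in lowest terms. Applying the automorphism $0,1,\dots,d-1$ times to $\psi$ gives $d$ different leading coefficients. Hence $d\le D(a,b)/4$, and

$$r\le2-1/d\le2-2/D(a,b).$$

Any $(z,\mu)$ as in the lemma satisfies $\|\sum_i\mu_i\nabla g_i(z)\|^2\ge\psi(\epsilon)$. For small $\epsilon$ this is at least $\frac{c_0}2\epsilon^{2-2/D(a,b)}$. ∎

### A.2 Auxiliary lemmas

For a face $\mathcal G$ of $\mathcal X$, let $\Pi_{\mathcal G}$ be the orthogonal projection onto its direction space. Let $\mathcal G(x)$ be the face containing $x$ in its relative interior.

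**Lemma A.1.** *Let $u$ be locally Lipschitz on $\mathbb R^q$ and nonnegative on $\mathcal X$, with nonempty zero set $S$ in $\mathcal X$. Suppose that, for some $D\ge1$ and $c,\epsilon_0>0$,*

$$\|\Pi_{\mathcal G(x)}\xi\|\ge c\,u(x)^{1-1/D}$$

*whenever $x\in\mathcal X$, $0<u(x)<\epsilon_0$ and $\xi\in\partial u(x)$. Then $\operatorname{dist}(\cdot,S)^D\le\varrho u$ on $\mathcal X$ for some $\varrho$.*

*Proof.* Let $x\in\mathcal X$ have $0<u(x)<\epsilon_0$. Let $\hat x$ minimize $u^{1/D}+\frac c{2D}\|\cdot-x\|$ on $\mathcal X$. Comparison with $x$ gives

$$u(\hat x)\le u(x),\qquad\|\hat x-x\|\le\tfrac{2D}c\,u(x)^{1/D}.$$

Suppose that $u(\hat x)>0$. Apply $\Pi_{\mathcal G(\hat x)}$ to Clarke's optimality condition, which removes the normal cone. We obtain $\xi\in\partial u(\hat x)$ with

$$u(\hat x)^{1/D-1}\|\Pi_{\mathcal G(\hat x)}\xi\|\le c/2,$$

contrary to the hypothesis. Hence $\hat x\in S$. Points with $u(x)\ge\epsilon_0$ are covered by enlarging $\varrho$, since $\mathcal X$ is bounded. ∎

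The formula for $u_l$ defines a locally Lipschitz function on all of $\mathbb R^q$. A *witness* at $x$ consists of a face $\mathcal G$, a point $y\in\mathcal G$ and a weight $\lambda\in\Delta^M$ such that

$$\min_m\phi_m(x,y)=u_l(x),\qquad\lambda_m\big(\phi_m(x,y)-u_l(x)\big)=0\ \ \forall m,\qquad\Pi_{\mathcal G}\sum_m\lambda_m\nabla_y\phi_m(x,y)=0.$$

Its *vector* is $\sum_m\lambda_m\nabla_x\phi_m(x,y)=\nabla F(x)\lambda-l(x-y)$.

**Lemma A.2.** *Every element of $\partial u_l(x)$ is a convex combination of the vectors of at most $J$ witnesses, where $J$ is as in Theorem 3.1.*

*Proof.* First suppose that $u_l$ is differentiable at $x$, and take an inner maximizer $y$. The function $\min_m\phi_m(x',y')-u_l(x')$ is nonpositive on $\mathbb R^q\times\mathcal G(y)$ and vanishes at $(x,y)$. So no direction along this set gives a positive derivative to every active $\phi_m-u_l$. By Gordan's alternative, a convex combination of their projected gradients is zero. This yields a witness with vector $\nabla u_l(x)$.

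There are finitely many faces, the pairs $(y,\lambda)$ range over a compact set, and the witness conditions are closed. Hence at any $x$, every limiting gradient is a witness vector. Thus $\partial u_l(x)$ lies in the convex hull of the witness vectors. It remains to count them.

- For every $l$, Carathéodory's theorem in $\mathbb R^q$ gives $q+1$ witnesses.
- For $l=0$, the vector is a linear function of $\lambda$ alone. Carathéodory's theorem in $\Delta^M$ gives $M$ witnesses.
- For $l>\kappa_F$, the function $\min_m\phi_m(x,\cdot)$ is strongly concave, so all witnesses have the same $y$. We may replace their faces by the smallest one, $\mathcal G(y)$. The admissible weights then form a convex set, so one witness suffices. ∎

### A.3 Proof of Theorem 3.1

Let $x\in\mathcal X$ and $\xi\in\partial u_l(x)$. By Lemma A.2, $\xi$ is a convex combination, with coefficients $\sigma_j$, of the vectors of witnesses $(\mathcal G_j,y^j,\lambda^j)$, $j\in[J]$. Repetitions are allowed.

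Use orthonormal coordinates on the affine hull of

$$\mathcal K=\mathcal G(x)\times\mathcal G_1\times\dots\times\mathcal G_J .$$

Its dimension is at most $q(J+1)\le2qJ$. For each pair $(j,m)$ with $\lambda^j_m>0$, put

$$g_{jm}(x,y^1,\dots,y^J)=\phi_m(x,y^j),\qquad\mu_{jm}=\sigma_j\lambda^j_m.$$

There are at most $MJ$ such quadratics. At the given point they all equal $u_l(x)$, and their gradients along the affine hull satisfy

$$\sum_{j,m}\mu_{jm}\nabla g_{jm}=(\Pi_{\mathcal G(x)}\xi,0,\dots,0).$$

Only finitely many choices of faces and index sets occur. Lemma 4.1 therefore verifies the hypothesis of Lemma A.1 with $D=D(2qJ,MJ)$. Finally, $\binom nk\le(en/k)^k$ gives

$$D(2qJ,MJ)\le\big(4e(1+q/M)\big)^{2MJ},$$

and $4e<11$. ∎

## B Proof of the lower bounds

To prove $\eta_l\ge E$, it suffices to find points $x_\delta$ with $\operatorname{dist}(x_\delta,\mathcal S_l)\ge\delta$ and $u_l(x_\delta)=O(\delta^E)$ as $\delta\downarrow0$. We may use fewer than $q$ variables or $M$ objectives. Adding variables fixed at zero, or repeating an objective, changes neither $u_l$ nor $\kappa_F$.

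### B.1 Auxiliary lemmas

*Proof of Lemma 4.2.* Define $\bar z_0=t$ and $\bar z_k=\bar z_{(i-1)n}\bar z_{k-1}$ for $k\in I_i$. All $\bar z_k$ lie in $[0,\frac14]$. Also $\bar z_{in}=\bar z_{(i-1)n}^{\,n+1}$, so $\bar z_{hn}=t^N$.

For part 1, identity (6) shows that $Q$ is at least the sum of squares on its right-hand side. Put $\Gamma=\sqrt{Q+(z_0-t)^2}$ and $d_k=|z_k-\bar z_k|$. Then $d_0\le\Gamma$, and for $k\in I_i$,

$$d_k\le|z_k-\pi_iz_{k-1}|+\tfrac14\big(d_{(i-1)n}+d_{k-1}\big)\le\Gamma+\tfrac14\big(d_{(i-1)n}+d_{k-1}\big).$$

Induction gives $d_k\le2\Gamma$ for every $k$.

For part 2, take $z=\bar z$ and

$$\alpha_i=\sum_{k\in I_i}z_{k-1}^2+\sigma,\qquad\beta_i=2\sum_{k\in I_i}z_kz_{k-1}-\pi_i\alpha_i-\sigma .$$

These numbers lie in $[-n,n]$ and make every $c_i$ equal to $-\sigma$. By (6), $Q=\sigma\sum_i(\pi_i+\pi_i^2)\le h\sigma$. ∎

*Proof of Lemma 4.3.* Let $e_0=0$, and let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$. Put

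$$\mathcal X=\operatorname{conv}\bigcup_{j=0}^T(Z_j\times\{e_j\}).$$

For $(w,s)\in\mathcal X$, write $s_0=1-\sum_{j\ge1}s_j$ and $\chi(s)=1-\sum_{j=0}^Ts_j^2$. Define

$$f_m(w,s)=G_m(w)-\tfrac l2\|s\|^2+K\chi(s).$$

Let $\Lambda$ be a common Lipschitz constant on $\mathcal X$ of the functions

$$y=(w,s)\mapsto G_m(w)-\tfrac l2\|s\|^2+\tfrac l2\|x-y\|^2\qquad(x\in\mathcal X,\ m\in[M]),$$

and choose $K>\Lambda\operatorname{diam}\mathcal X$.

Every $y=(w,s)\in\mathcal X$ equals $\sum_js_jy_j$ for some $y_j\in Z_j\times\{e_j\}$. Choose $j$ with the largest $s_j$. Then $1-s_j\le\chi(s)$, so $\|y-y_j\|\le\chi(s)\operatorname{diam}\mathcal X$. For all $x\in\mathcal X$ and all $m$, it follows that

$$\phi_m(x,y_j)\ge\phi_m(x,y)+(K-\Lambda\operatorname{diam}\mathcal X)\chi(s).\tag{8}$$

The inner maximum can therefore be restricted to the sets $Z_j\times\{e_j\}$. For $x=(w,0)$ and $y=(w',e_j)$, the terms in $\|e_j\|^2$ cancel. This proves (7).

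Taking $y=x$ in (8) shows that $u_l(x)=0$ forces $\chi(s)=0$, that is, $s\in\{e_0,\dots,e_T\}$. This proves the assertion about $\mathcal S_l$. Finally, the Hessian in $s$ gives $\kappa_F\ge l+2K$, and $K$ can be arbitrarily large. ∎

### B.2 Proof of Theorem 3.2, parts 2 and 3

Fix $n,h,T\ge1$ and let $N=(n+1)^h$. Use variables $w=(t,\zeta)$, where $t\in[0,\frac14]^T$ and $\zeta=(z,\alpha,\beta,r)$ with $r\in\mathbb R$. With the convention $t_{T+1}=0$, define

$$Z_0=\{(t,0)\},\qquad Z_j=\{(t,\zeta):(z,\alpha,\beta)\in\mathcal B,\ z_0=t_j,\ r=t_{j+1}\}\quad(j\in[T]),$$

and put

$$g(\zeta)=Q+r^2-\tfrac1{10}z_{hn}^2 .$$

After Lemma 4.3 is applied, the number of variables is $2T+h(n+2)+2$.

We will choose the objectives so that the margin of $(t',\zeta)$ over $(t,0)$ is at most

$$\min\big\{-g(\zeta)-\|t'-t\|^2,\ -c_1(\zeta),\dots,-c_{2h}(\zeta)\big\},\tag{9}$$

with equality when $t'=t$.

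*Objectives for $l=0$.* Put $H_0(t)=T\sum_jt_j$ and $H_j(t)=-Tt_j$ for $j\in[T]$. Use the $T+1+2h$ objectives

$$g+H_0,\ \dots,\ g+H_T,\quad c_1,\dots,c_{2h}.$$

Let $d=t'-t$ and $\omega=\max\{\sum_jd_j,-d_1,\dots,-d_T\}$. The entries of this maximum sum to zero, so $\omega\ge0$. Moreover,

$$\|d\|_1=\sum_jd_j+2\sum_j\max\{-d_j,0\}\le(2T+1)\omega.$$

Since $\|d\|_\infty\le\frac14$, we get $\|d\|^2\le T\omega=\max_{0\le j\le T}H_j(d)$. This gives (9), with equality when $d=0$.

*Objectives for $l>0$.* Scaling $F$ and $l$ together does not change the exponent, so take $l=2$. Use the $2h+1$ objectives

$$g-\|\zeta\|^2,\quad c_1-\|\zeta\|^2,\ \dots,\ c_{2h}-\|\zeta\|^2 .$$

The margin equals $\min\{-g,-c_1,\dots,-c_{2h}\}-\|t'-t\|^2$. This again gives (9), with equality when $t'=t$. By Lemma 4.3 we may assume that $\kappa_F>l$.

The rest of the argument covers both cases.

*The zero set.* Let $t\ne0$, and let $j$ be the last index with $t_j>0$. Apply Lemma 4.2(2) at $t_j$, with a small $\sigma>0$, and set $r=0$. We obtain $(t,\zeta)\in Z_j$ with all $c_i<0$ and

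$$g\le h\sigma-t_j^{2N}/10<0.$$

Its margin over $(t,0)$ is positive. So the origin is the only point of $Z_0\times\{0\}$ that can belong to $\mathcal S_l$.

*Points of small merit.* For $\delta\in(0,\frac14]$, put $t_j=\delta^{N^{j-1}}$ for $j\in[T]$, and let $x_\delta=((t,0),0)$. The previous paragraph and Lemma 4.3 give $\operatorname{dist}(x_\delta,\mathcal S_l)\ge\delta$.

By (9), a point $(t',\zeta)$ with positive margin over $(t,0)$ has all $c_i<0$. It therefore lies in some $Z_j$ with $j\ge1$. Put $\Gamma^2=Q+(t_j'-t_j)^2$. Lemma 4.2(1) and the Cauchy–Schwarz inequality give

$$z_{hn}^2\le5(t_j^{2N}+\Gamma^2).$$

Since $r=t'_{j+1}$, we also have $r^2+(t'_{j+1}-t_{j+1})^2\ge\frac12t_{j+1}^2$. Consequently,

$$g(\zeta)+\|t'-t\|^2\ge\Gamma^2+\tfrac12t_{j+1}^2-\tfrac12(t_j^{2N}+\Gamma^2)\ge\tfrac12\big(t_{j+1}^2-t_j^{2N}\big).$$

The last expression is zero for $j<T$ and equals $-\frac12\delta^{2N^T}$ for $j=T$. Thus $u_l(x_\delta)\le\frac12\delta^{2N^T}$, and

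$$\eta_l\ge2(n+1)^{hT}.$$

*Choice of parameters.* Take $n=R-1$, so that $n+2\le q/M$.

For part 2, take $h=\lfloor M/4\rfloor$ and $T=M-1-2h$. Checking the four residues of $M$ modulo $4$ gives $hT=\lfloor(M-1)^2/8\rfloor$. The dimension is at most $2M+q/4\le q$.

For part 3, take $h=\lfloor(M-1)/2\rfloor$ and $T=\lfloor q/4\rfloor$. Since $q\ge4M$, the dimension is at most

$$\frac q2+\frac{M-1}2\cdot\frac qM+2\le q.$$

This proves both parts. ∎

### B.3 Proof of Theorem 3.2, parts 1 and 4

In this subsection $z=(z_1,\dots,z_n)$, with the conventions $z_0=1$ and $z_{n+1}=0$. Put

$$P(z)=\sum_{k=1}^nz_{k-1}z_k,\qquad\Psi_\lambda(z)=\tfrac12\|z\|^2-\lambda P(z).$$

Then $\partial_k\Psi_\lambda=z_k-\lambda(z_{k-1}+z_{k+1})$. We need two facts.

**(P1)** If $z\ge0$, $\lambda\ge0$ and $\nabla\Psi_\lambda(z)\ge0$, then $z_n\ge\lambda^n$. This follows from $z_k\ge\lambda z_{k-1}$.

**(P2)** For $0<\lambda\le\frac14$, the function $\Psi_\lambda$ is $\frac12$-strongly convex, and its unconstrained minimizer $z(\lambda)$ satisfies $\lambda^k\le z_k(\lambda)\le(2\lambda)^k$. Strong convexity follows from $\|\nabla^2P\|\le2$. The minimizer is the fixed point of $z\mapsto(\lambda(z_{k-1}+z_{k+1}))_k$. This map is a contraction in the maximum norm and maps the stated box into itself.

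*Part 1.* Let $n=q-2$. Apply Lemma 4.3 with $l=0$ to

$$G_1(z,r)=\tfrac12\|z\|^2-\tfrac18r^2,\qquad G_2=G_1-P(z),$$

$$Z_0=[0,1]^n\times\{0\},\qquad Z_1=\{(z,z_n):z\in[0,1]^n\}.$$

Suppose that $(z,0)\in Z_0$ has zero merit and all $z_k<1$. Then $z_n=0$, since otherwise $(z,z_n)$ has positive margin. The point is also weakly Pareto optimal within $Z_0$, so $z$ is stationary on the box for some $\Psi_\lambda$ with $\lambda\in[0,1]$. Hence $\nabla\Psi_\lambda(z)\ge0$, with equality in each positive coordinate. By (P1), $\lambda=0$, and therefore $z=0$.

For $\delta\le\frac14$, the coordinates of $z(\delta)$ are at most $\frac12$, and $z_1(\delta)\ge\delta$. So $x_\delta=((z(\delta),0),0)$ has distance at least $\delta$ from $\mathcal S_0$.

Average the objectives with weights $(1-\delta,\delta)$. By (P2), the margin of any $(z',r')\in Z_0\cup Z_1$ is at most

$$\Psi_\delta(z(\delta))-\Psi_\delta(z')+\tfrac18(z_n')^2\le-\tfrac14\|z'-z(\delta)\|^2+\tfrac18(z'_n)^2\le\tfrac14z_n(\delta)^2 .$$

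This is $O(\delta^{2n})$, so $\eta_0\ge2n=2q-4$.

*Part 4.* Let $h=M-1$ and $n=R\ge3$. Use variables $z^i\in[0,1]^n$ and $s_i\in[0,1]$ for $i\in[h]$. There are $h(n+1)\le q$ of them. With $s_0=0$, define

$$f_M=\sum_{i=1}^h\Big(\tfrac12\|z^i\|^2-s_iz^i_n\Big),\qquad f_i=f_M-P(z^i)+s_{i-1}\quad(i\in[h]).$$

For $\lambda\in\Delta^M$, the partial derivatives of $\lambda^\top F$ are

$$\partial_{z^i_k}=\partial_k\Psi_{\lambda_i}(z^i)-s_i\mathbf 1_{k=n},\qquad\partial_{s_i}=\lambda_{i+1}-z^i_n\ \ (i<h),\qquad\partial_{s_h}=-z^h_n .$$

Consider a Pareto stationary point whose coordinates are all less than $1$. For its multiplier, these derivatives are nonnegative and vanish at positive coordinates. By (P1), $z^i_n\ge\lambda_i^n$ for all $i$. The derivative in $s_h$ gives $z^h_n=0$, so $\lambda_h=0$. The derivatives in $s_{h-1},\dots,s_1$ then give $\lambda_{h-1}=\dots=\lambda_1=0$ in turn. Now $\partial_{z^1_1}=z^1_1$, which forces $z^1_1=0$.

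For small $\delta>0$, define recursively

$$\lambda_1=\delta,\qquad z^i=z(\lambda_i)\ \ (i\le h),\qquad\lambda_{i+1}=z^i_n\ \ (i<h),$$

and put $s=0$ and $\lambda_M=1-\sum_{i\le h}\lambda_i\ge0$. The resulting point $x_\delta$ has all coordinates at most $\frac12$ and has $z^1_1\ge\delta$. Hence $\operatorname{dist}(x_\delta,\mathcal S_l)\ge\delta$.

The only nonzero entry of $\nabla F(x_\delta)\lambda$ is $-z^h_n$, which is $O(\delta^{n^h})$ by (P2). For $l>\kappa_F$, inequality (2) gives

$$u_l(x_\delta)\le\frac{\|\nabla F(x_\delta)\lambda\|^2}{2(l-\kappa_F)}=O\big(\delta^{2n^h}\big).$$

Thus $\eta_l\ge2R^{M-1}$. ∎

## C Proof of Theorem 3.4

The hypothesis on $\bar f$ implies $M\ge2$.

*Necessity.* Let $x^\circ\in\mathcal S_l$ be nonstationary for $\bar f$. There are $y^\circ\in\mathcal X$, $c_0>0$ and a neighborhood $\mathcal N$ of $x^\circ$ in $\mathcal X$ on which $\langle\nabla\bar f(x),y^\circ-x\rangle\le-c_0$.

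For $x\in\mathcal N$ and $\sigma,\tau\in(0,1]$, put $y=x+\sigma\tau(y^\circ-x)\in\mathcal X$. Uniformly in $x$ and $\tau$,

$$\frac{f_m(y)-f_m(x)}\tau=\sigma\langle\nabla f_m(x),y^\circ-x\rangle+O(\sigma^2).$$

Substitute this $y$ in the definition of $p_{l,\tau}$ and expand. We get $p_{l,\tau}(x)\ge\tau(c_0\sigma-O(\sigma^2))$. Fixing a small $\sigma$ yields $p_{l,\tau}\ge c_1\tau$ on $\mathcal N$, with $c_1>0$.

Let $(\gamma,\tau)$ be $\epsilon$-accurate. The preference $f_0=\|\cdot-x^\circ\|$ gives a point $x$ with

$$\|x-x^\circ\|+\gamma p_{l,\tau}(x)^\theta\le\epsilon.$$

For small $\epsilon$, this point lies in $\mathcal N$. Hence

$$\gamma\tau^\theta\le c_1^{-\theta}\epsilon.\tag{10}$$

Next take $f_0=-\operatorname{dist}(\cdot,\mathcal S_l)$. Accuracy gives $\operatorname{dist}(x,\mathcal S_l)-\epsilon\le\gamma p_{l,\tau}(x)^\theta$ for every $x\in\mathcal X$. Evaluate this at a minimizer in (5). By (3) and (10), for small $\delta$,

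$$\delta-\epsilon\le\gamma\big(C_1\delta^\eta+\tau\ln M\big)^\theta\le C_2\gamma\delta^{\theta\eta}+C_3\epsilon .$$

The choice $\delta=(C_3+2)\epsilon$ gives $\gamma\ge c\,\epsilon^{1-\theta\eta}$. Substituting this into (10) gives $\tau\le C\epsilon^\eta$.

*Sufficiency.* Let $\theta\eta\ge1$, take $\varrho$ from (4), and set

$$\gamma=\varrho^\theta\epsilon^{1-\theta\eta},\qquad\tau=\frac{\epsilon^\eta}{\varrho\ln M}.$$

On $\mathcal S_l$, inequality (3) gives $\gamma p_{l,\tau}^\theta\le\epsilon$. So the penalized minimum is at most $\min_{\mathcal S_l}f_0+\epsilon$.

Now let $x\in\mathcal X$ have distance $\delta$ from $\mathcal S_l$. Then $f_0(x)\ge\min_{\mathcal S_l}f_0-\delta$. If $\delta\ge\epsilon$, then (3) and (4) give

$$\gamma p_{l,\tau}(x)^\theta\ge\epsilon^{1-\theta\eta}\delta^{\theta\eta}\ge\delta.$$

If $\delta<\epsilon$, the penalty is at least zero. In both cases the penalized value is at least $\min_{\mathcal S_l}f_0-\epsilon$. ∎

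## D Proof of Corollary 3.5

Put $u=\max\{0,g_1,\dots,g_m\}$. Where $u(x)>0$, every subgradient is a convex combination of the gradients of those $g_i$ with $g_i(x)=u(x)$. Apply Lemma 4.1 to each nonempty subfamily, restricted to the affine hull of each face of $\mathcal X$. This verifies the hypothesis of Lemma A.1 with $D=D(q,m)$, and the upper bound follows.

For the lower bound, take $h=\lfloor(m-1)/2\rfloor$ and $n=\lfloor q/m\rfloor-2$. The box $\mathcal B$ has dimension $h(n+2)+1\le q$. On it, consider the $2h+1\le m$ inequalities

$$c_1\le0,\ \dots,\ c_{2h}\le0,\qquad Q+z_{hn}^2\le0 .$$

The origin is feasible. By Lemma 4.2(1) with $t=z_0$, every feasible point has $Q=0$ and $z_0^N=z_{hn}=0$.

Lemma 4.2(2), with $t=\delta$ and $\sigma=0$, gives a point whose residual is at most $\delta^{2N}$. Its distance from the feasible set is at least $\delta$, because $z_0=\delta$. Hence the exponent is at least $2N=2(\lfloor q/m\rfloor-1)^h$. ∎
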